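# Multigrid TD(0) with a Hierarchy Built from the Transition Graph Alone

Claude

*Autonomous unpublished manuscript*

**Key Words:** Multigrid, temporal difference learning, state aggregation, oblivious preconditioning.

## Abstract

Multigrid temporal difference learning needs a hierarchy of coarse levels, which is usually derived from a model of the process. We show that it is enough to know which transitions are possible. For every connected graph on $N$ states we construct, in randomized polynomial time, one aggregation hierarchy that serves all irreducible Markov chains with that transition graph and all discount factors. Given independent stationary transitions, simultaneous Multigrid TD(0) with a tabular fine level and iterate averaging then halves its initial error, up to an additive noise term, within $\tau\cdot\mathrm{polylog}(N,H)$ samples, at $O(\log N)$ operations per sample. Here $H$ is the effective horizon, and $\tau$ is the time needed to see the rarest edge in stationary episodes of length $H$. The proof rests on a length–area inequality for arbitrary graphs.

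The bound is tight in the worst case, up to logarithms. On the square grid, every fixed symmetric positive definite preconditioner, with any stable constant gain, needs $\Omega(\tau)$ samples on some reversible chain. For that chain, knowing the probabilities would save a factor of order $N/\log^3N$.

## 1. Introduction

Temporal difference (TD) learning is cheap per sample but can be slow to forget its initial error. With $N$ equally likely states and effective horizon $H$, tabular TD(0) needs order $NH$ samples to halve that error. Ziv and Shimkin (2005) proposed to accelerate it by applying each temporal difference at all levels of a Multigrid hierarchy. They established convergence of the resulting algorithm, SimMGTD, and observed a large speedup on a random walk. They gave no convergence rate.

The hierarchy in their experiment was computed from the full model. They left open how to set it up when the model is unknown, and suggested that qualitative information about the system matrix should be enough. We examine this suggestion when the setup phase sees only the undirected graph of possible transitions. This case is natural in control, since all policies that give every action positive probability share one graph.

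Our main result (Theorem 2) is that a single hierarchy, computed from the graph, gives averaged SimMGTD(0) a convergence time of $\tau\cdot\mathrm{polylog}(N,H)$ on every irreducible chain with that graph. The samples are assumed independent, and $\tau$ is the edge observation time defined in Section 3. On a directed cycle with $H\le N$, for example, $\tau=N$. Theorem 3 shows that no fixed symmetric preconditioner with a constant gain improves on $\tau$ in the worst case. Both results concern the decay of the initial error. We do not claim that our noise term is optimal.

For given normalized features, standard finite-time bounds depend on the smallest eigenvalue of the feature covariance, which is at most $1/N$ for $N$ features (Bhandari, Russo & Singal, 2018; Lakshminarayanan & Szepesvári, 2018). Liu and Olshevsky (2021) and Kobeissi and Berthier (2026) bound the value error in terms of the initial parameter error without that eigenvalue. They also reduce the dependence on $H$ by treating the constant function separately. Peng (2026) obtains nearly minimax bounds for tabular TD along a trajectory, with a transient that still contains $H$ divided by the least stationary probability. Preconditioned TD methods estimate the system matrix from data (Yao & Liu, 2008; Pan, White & White, 2017).

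The SimMGTD preconditioner has the additive form of Bramble, Pasciak and Xu (1990). Related tree constructions for one given weighted graph appear in Maggs et al. (2005) and Herbster, Lever and Pontil (2008). We know of no earlier hierarchy with a comparable guarantee for all chains on an arbitrary graph at once.

Sections 2 and 3 describe the hierarchies and the learning algorithm. Section 4 constructs the hierarchy and contains the main new argument. Section 5 derives the convergence rate, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Multigrid Basics

Let $\mathcal S$ be a set of $N\ge2$ states. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $\log$ has base 2. The indicator of a state or set $x$ is $\mathbf 1_x$. The oscillation $\operatorname{osc}f$ is the diameter of the range of $f$. Running times count real arithmetic operations, including square roots.

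An *aggregation hierarchy* consists of sets $\mathcal S=X_0\supset\dots\supset X_L$, with $|X_{\ell+1}|\le|X_\ell|/2$ and $|X_L|=1$, and parent maps $X_\ell\to X_{\ell+1}$ that fix $X_{\ell+1}$. The interpolator $\mathbf I_\ell^0$ gives each state the value of its ancestor in $X_\ell$. Define

$$\Lambda=\frac1{4(L+1)}\sum_{\ell=0}^L\mathbf I_\ell^0(\mathbf I_\ell^0)^T,\qquad \|u\|^2=u^T\Lambda^{-1}u .$$

Then $\Lambda_{ss}=1/4$ for all $s$, and

$$\|u\|^2=4(L+1)\min\Big\{\sum_\ell|\theta_\ell|^2:\ u=\sum_\ell\mathbf I^0_\ell\theta_\ell\Big\}.\tag{1}$$

In particular, $4\|u\|_\infty^2\le\|u\|^2\le4(L+1)N\|u\|_\infty^2$.

### 2.1 Aggregation from a network

A *network* is a quadratic form $Q(u)=\sum_{\{x,y\}}w(x,y)(u(x)-u(y))^2$ with $w\ge0$. For a vector-valued $U=(U_j)$ we set $Q(U)=\sum_jQ(U_j)$. We say that $Q$ has *unit diameter* if $(\operatorname{osc}u)^2\le Q(u)$ for all $u$, that is, if all effective resistances are at most 1.

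The next lemma uses familiar ideas from resistance sampling and spectrally thin trees (Spielman & Srivastava, 2011; Harvey & Olver, 2014). It relies on the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $d\times d$ matrices have norm at most 1, and the mean of their sum has norm at most 2, then the sum has norm at least $t\ge2e$ with probability at most $d(2e/t)^t$.

**Lemma 1.** *From a network $Q$ of unit diameter one can compute, in expected polynomial time, an aggregation hierarchy with $\|u\|^2\lesssim\log^3N\,(Q(u)+\|u\|_\infty^2)$ for all $u$.*

**Proof.** Suppose $X=X_\ell$ has at least two elements. The Schur complement $Q_X(f)=\min\{Q(u):u|_X=f\}$ is a network on $X$ of unit diameter. Denote its weights by $w(x,y)$. Its degrees satisfy $w(x)=Q_X(\mathbf 1_x)\ge1$.

Let each $x\in X$ independently choose a partner $y$ with probability $w(x,y)/w(x)$. Each chosen form $(f(x)-f(y))^2$ is at most $Q_X$, and their sum has mean at most $2Q_X$. Normalize by $Q_X$ on the complement of the constants. The Chernoff bound shows that the sum is $\lesssim\log N\cdot Q_X$ with probability at least $1/2$. Repeat until this holds.

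A minimal subset of the chosen pairs that covers $X$ is a forest of stars, each with at least two vertices. Take the centers as $X_{\ell+1}$, each being the parent of its star.

In (1), choose $\theta_\ell(x)=u(x)-u(\text{parent of }x)$ for $\ell<L$, and let $\theta_L$ be the value at the root. Then $|\theta_\ell|^2\lesssim\log N\cdot Q(u)$ for $\ell<L$, and $L\le\log N$. □

## 3. Markov Chains and the SimMGTD(0) Algorithm

Let $P$ be an irreducible transition matrix on $\mathcal S$ with stationary distribution $q$. Its *transition graph* $G$ joins $x\ne y$ when $P_{xy}+P_{yx}>0$. Let $m$ be the number of edges. For a discount factor $\gamma\in(0,1)$, put

$$H=\lceil1/(1-\gamma)\rceil,\qquad D=\operatorname{diag}(q),\qquad A=D(I-\gamma P).$$

Let $T_e$ be the number of steps until the stationary chain has traversed the edge $e$, in either direction. The *edge observation time* is

$$\tau=\max_e\frac H{\Pr(T_e\le H)}.$$

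It is the expected total length of the independent $H$-step episodes needed to see the rarest edge. By stationarity, $\Pr(T_e\le jH)\le j\Pr(T_e\le H)$. Taking $j=\lceil2\mathbb ET_e/H\rceil$ and applying Markov's inequality gives

$$\tau\le2H+4\max_e\mathbb ET_e.\tag{2}$$

For the directed cycle with $H\le N$ we have $\tau=N$. For the symmetric walk on the cycle with $H\le N^2$, $\tau$ has order $N\sqrt H$. In both cases tabular TD(0) with gain $\alpha\le1$ multiplies the mean of a constant error by $1-\alpha(1-\gamma)/N$ per sample.

We assume throughout that the samples $(s_t,g_t,s'_t)$ are independent and identically distributed, with $s_t\sim q$, $s'_t\sim P(s_t,\cdot)$ and a reward $g_t$ of finite variance. Let $v$ be the value function, and let

$$\sigma^2=\mathbb E\big(g_t+\gamma v(s'_t)-v(s_t)\big)^2 .$$

Use the tabular basis at level 0 and the same gain $\alpha/(4(L+1))$ at every level. By Lemma 1 of Ziv and Shimkin (2005), SimMGTD(0) is then the iteration

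$$v_{t+1}=v_t+\alpha\Lambda\mathbf 1_{s_t}d_t,\qquad d_t=g_t+\gamma v_t(s'_t)-v_t(s_t).\tag{3}$$

If one parameter is stored per aggregate, this takes $O(N)$ memory and $O(\log N)$ operations per sample. The average $\bar v_T=\frac1T\sum_{t<T}v_t$ can be maintained at the same cost, by also accumulating each increment multiplied by its time index.

## 4. Setup from the Transition Graph

We regard the connected graph $G$ as a union of line segments, and extend functions on $\mathcal S$ linearly along edges. A *piece* is a closed connected subset of $G$. For continuous $f:G\to\mathbb R^d$, let $n_f(h)$ be the least number of pieces that cover $G$ with $\operatorname{osc}f\le h$ on each. Define

$$V(f)=\sup_{h>0}h^2\,(n_f(h)-1).$$

If $U$ is linear on edges and $\omega=\operatorname{osc}U>0$, then

$$n_U(h)\le2m\omega/h\quad(h\le\omega),\qquad \omega^2\le V(U)\le2m\omega^2.\tag{4}$$

The functional $V$ depends only on the graph. In Section 5 we bound it in terms of any chain on $G$, by cutting trajectories into pieces. Here we construct a network of unit diameter that is bounded by $V$, up to logarithms.

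### 4.1 A length–area inequality

Call a continuous $f:G\to\mathbb R$ *tame* if $V(f)<\infty$ and each edge splits into finitely many arcs on which $f$ is constant or strictly monotone. A level is *regular* if it is not the value at an endpoint of such an arc.

Let $Z$ be the cycle space of $G$ over $\mathbb F_2$, of dimension $\beta\le m$. Its elements, called *cycles*, are the edge sets with all degrees even, viewed as subsets of $G$. Subdividing edges does not change $Z$. A cycle meets a regular level in an even number of points.

Our first step is related to the bounds on total persistence of Cohen-Steiner et al. (2010).

**Lemma 2.** *For tame $f$, the space $Z$ has a basis $z_1,\dots,z_\beta$ such that $\operatorname{osc}f\le5\sqrt{V(f)/j}$ on $z_j$.*

**Proof.** Let $Z(t)$ be the span of the cycles on which $\operatorname{osc}f\le t$. We claim that

$$\operatorname{codim}Z(5h)\le n_f(h)-1.\tag{5}$$

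Choose levels $a_i=a+3ih$ such that all $a_i$ and $a_i\pm h$ are regular, and subdivide $G$ at these levels. Consider those components $K$ of the disjoint bands $\{|f-a_i|\le h\}$ that meet their middle level. Each contains a whole piece of an optimal cover, so there are at most $n_f(h)$ of them.

For each $K$, take the linear functional on $Z$ that counts, modulo 2, the middle-level points of $z\cap K$. These functionals sum to zero, so their common kernel has codimension at most $n_f(h)-1$.

Let $z$ lie in this kernel. Its points on level $a_i$ can be paired by paths inside their components $K$. Let $c_i$ be the sum of these paths, and let $z^i$ be the part of $z$ between levels $a_i$ and $a_{i+1}$. Then $z^i+c_i+c_{i+1}$ is a cycle with oscillation at most $5h$, and these cycles sum to $z$. This proves (5).

Now choose a basis greedily in order of increasing oscillation, and number it backwards. If $0<t<\operatorname{osc}(f|_{z_j})$, then $j\le\operatorname{codim}Z(t)\le25V(f)/t^2$. □

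The next lemma is modeled on the length–area method of conformal geometry (Ahlfors, 1973). The basis cycles take the place of the faces of a planar graph. The difficulty is that the two functions have different bases.

**Lemma 3.** *Let $u,\rho$ be tame, and let $\Omega_1,\dots,\Omega_k$ be disjoint open subsets of $G$, with $\rho=0$ outside their union. Suppose that each $\Omega_i$ contains a simple path $\pi_i$ from $x_i$ to $y_i$ on which $\rho\ge1$. Then*

$$\sum_{i=1}^k|u(x_i)-u(y_i)|\lesssim\sqrt{V(u)}\,\Big(\sqrt k+\sqrt{V(\rho)}\,\log N\Big).$$

**Proof.** We may assume $V(u)>0$. For a regular level $a$ of $u$ and $b\in(0,1)$, define linear functionals on $Z$ by

$$\psi_i(z)=\#\{x\in z\cap\Omega_i:\ u(x)=a,\ \rho(x)>b\}\bmod2 .$$

Let $r(a,b)$ be the dimension of their span. We estimate its integral in two ways.

*Lower bound.* Put $h=\sqrt{V(u)/k}$, and fix a cover by $n_u(h)\le k+1$ pieces with $\operatorname{osc}u\le h$ on each. Call $i$ *active* at $a$ if $[a-2h,a+2h]$ lies between $u(x_i)$ and $u(y_i)$. In that case $\pi_i$ has a subpath joining the levels $a-2h$ and $a+2h$.

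Form a multigraph whose nodes are the pieces that meet either of these two levels. For each active $i$, add an edge joining two pieces that contain the ends of its subpath. No node meets level $a$, while each subpath crosses that level an odd number of times.

A cycle of the multigraph lifts to some $z\in Z$, by joining the subpaths inside the pieces. For active $i$, we have $\psi_i(z)=1$ exactly when the cycle uses edge $i$. Thus $r(a,b)$ is at least the dimension of the multigraph's cycle space, and hence at least its number of edges minus its number of nodes.

A given piece is a node for a set of levels $a$ of measure at most $2h$. Therefore, for every $b\in(0,1)$,

$$\int r(a,b)\,da\ \ge\ \sum_i|u(x_i)-u(y_i)|-4hk-2h(k+1).\tag{6}$$

*Upper bound.* Let $(z_j)$ and $(z'_j)$ be the bases of Lemma 2 for $u$ and $\rho$. Let $I_j$ and $I'_j$ be the smallest intervals containing $u(z_j)$ and $\rho(z'_j)$. Their lengths are at most $h_j=5\sqrt{V(u)/j}$ and $h'_j=5\sqrt{V(\rho)/j}$. Let $F_a$ be the space of functionals that vanish on all $z_j$ with $a\notin I_j$. Define $F'_b$ likewise from $(z'_j)$ and $(I'_j)$.

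Clearly $\psi_i\in F_a$. To see that $\psi_i\in F'_b$, suppose $b\notin I'_j$. If $\rho<b$ on $z'_j$, no point is counted. If $\rho>b$ on $z'_j$, then $z'_j\cap\Omega_i$ is a union of components of $z'_j$. It is therefore a cycle, and the count is even. Hence $r(a,b)\le\dim(F_a\cap F'_b)$.

For any space $F$ of functionals, let $J(F)$ be the set of indices that occur as the last nonzero coordinate of $(\psi(z_1),\dots,\psi(z_\beta))$ for some $\psi\in F$. Let $Y_j$ be the $j$-dimensional space of functionals vanishing on $z_{j+1},\dots,z_\beta$. Gaussian elimination gives

$$|J(F)\cap\{1,\dots,j\}|=\dim(F\cap Y_j).$$

If $j\in J(F\cap F_a)$, then $j\in J(F)$ and $a\in I_j$. So, with $h_{\beta+1}=0$,

$$\int\dim(F\cap F_a)\,da\le\sum_{j\in J(F)}h_j=\sum_{j=1}^\beta(h_j-h_{j+1})\dim(F\cap Y_j).\tag{7}$$

The middle sum has $\dim F$ terms, so it is at most $h_1+\dots+h_{\dim F}$. The same argument for $\rho$ gives

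$$\int\dim(Y_j\cap F'_b)\,db\le h'_1+\dots+h'_j .$$

Put $F=F'_b$ in (7), integrate over $b$, and sum by parts:

$$\int_0^1\!\!\int r(a,b)\,da\,db\le\sum_{j=1}^\beta h_jh'_j\lesssim\sqrt{V(u)V(\rho)}\,\log N .$$

Together with (6), this proves the lemma. □

### 4.2 A surrogate network

We now use Lemma 3 to find a network that is large on a prescribed map, yet nearly bounded by $V$ on every function.

**Lemma 4.** *Given a nonconstant $U:\mathcal S\to\mathbb R^d$, one can compute in time polynomial in $N$ and $d$ a network $M$ such that*

$$M(U)\gtrsim V(U),\qquad M(u)\lesssim\log^4N\cdot V(u)\quad\text{for all }u:\mathcal S\to\mathbb R.$$

**Proof.** *Choice of scale.* Let $\omega=\operatorname{osc}U$, and let $r$ range over the radii $2^{-j}\omega$, $j\ge2$. By (4), $r^2n_U(r)\le2V(U)\min(1,m2^{-j})$. Hence

$$\sum_rr^2n_U(r)\lesssim V(U)\log N.\tag{8}$$

The *$r$-ball* about $x\in G$ is the component of $\{y:|U(y)-U(x)|\le r\}$ containing $x$. Cover $G$ by $r$-balls, always choosing an uncovered point as the next center. No connected set with $\operatorname{osc}U\le r$ contains two centers. The number $k(r)$ of balls therefore satisfies

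$$n_U(2r)\le k(r)\le n_U(r).$$

Let $\delta$ be a radius maximizing $r^2k(r)$, with centers $o_1,\dots,o_k$. For every $h<\omega$ there is a radius in $[h/8,h/4]$, so $V(U)\le64k\delta^2$. With (4), this also gives $\delta\ge\omega/(128m)$ and $k\le256m^2$.

*Bumps and paths.* Let $\Omega_i$ be the component of $\{|U-U(o_i)|<\delta/8\}$ containing $o_i$. A connected set with $\operatorname{osc}U\le\delta/2$ meets at most one $\Omega_i$. Otherwise, its union with two of them would contain two centers and have oscillation at most $\delta$. In particular the $\Omega_i$ are disjoint. Set

$$\rho_i=2-16\,|U-U(o_i)|/\delta\ \text{ on }\Omega_i,\qquad\rho_i=0\ \text{ elsewhere}.$$

Since $|U-U(o_i)|$ is convex on each edge, the $\rho_i$ and their sums are tame.

Some point of $G$ has $|U-U(o_i)|\ge\omega/2$. Follow a simple path toward it from $o_i$ until this distance first equals $\delta/16$. Splitting this path at its first and last vertices, if any, gives at most three parts. One of them, $\pi_i$, has endpoints with $|U(x_i)-U(y_i)|\ge\delta/48$, and $\rho_i\ge1$ on it. The points $x_i,y_i$ are both vertices or lie on one edge. In either case $(u(x_i)-u(y_i))^2$ is a network.

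*Selection.* Let $n_i(r)$ count the chosen $r$-balls that meet $\Omega_i$, and put

$$\kappa_i=\sum_{r\le\delta/4}r^2n_i(r).$$

Each such ball meets at most one $\Omega_i$, so (8) gives $\sum_i\kappa_i\lesssim k\delta^2\log N$. Keep the $\lceil k/2\rceil$ indices with the smallest $\kappa_i$. They satisfy $\kappa_i\lesssim\delta^2\log N$. Define

$$M(u)=\sum_{i\text{ kept}}(u(x_i)-u(y_i))^2 .$$

Then $M(U)\gtrsim k\delta^2\gtrsim V(U)$. By (4), radii below $\omega/(64m)^3$ contribute at most $\delta^2$ to each $\kappa_i$. They may be ignored in the selection, so the construction takes polynomial time.

*The bound on $M(u)$.* Let $I$ be a nonempty set of kept indices, and let $\rho=\sum_{i\in I}\rho_i$. On an $r$-ball with $r\le\delta/4$, the oscillation of $\rho$ is at most $32r/\delta$. Indeed, a ball that meets $\Omega_i$ either lies in it or contains a boundary point, where $\rho_i=0$.

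On balls that meet no $\Omega_i$ with $i\in I$, we have $\rho=0$. As $G$ is connected, these balls can be merged one at a time into the other pieces without changing the range of $\rho$ on those pieces. Thus

$$n_\rho(32r/\delta)\le\sum_{i\in I}n_i(r).$$

Since $\operatorname{osc}\rho\le2$, it follows that $V(\rho)\lesssim\sum_{i\in I}\kappa_i/\delta^2\lesssim|I|\log N$.

Apply Lemma 3 with $I$ indexing the $j$ largest terms of $M(u)$. It shows that the $j$th largest term is $\lesssim V(u)\log^3N/j$. Summing over $j\le256m^2$ completes the proof. □

The setup phase, shown in Table 1, adds such networks until all effective resistances are small. This is a potential argument of the multiplicative weights type (Arora, Hazan & Kale, 2012). We write $Q^+$ for the pseudoinverse of the matrix of $Q$.

**Table 1: Setup from the transition graph**

1. Set $p=\lceil\log N\rceil$ and $\eta=N^{-c}$, where $c$ is a large absolute constant. Initialize $Q(u)=N^{-2}\sum_{\{x,y\}}(u(x)-u(y))^2$.
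2. For all pairs of distinct states, compute $u_{xy}=Q^+(\mathbf 1_x-\mathbf 1_y)$ and $R_{xy}=Q(u_{xy})$. Let $\Psi=\sum R_{xy}^p$. If $\Psi\le1$, go to step 4.
3. Apply Lemma 4 to the map $U$ with coordinates $R_{xy}^{(p-1)/2}u_{xy}$. Set $Q:=Q+\eta M$ and return to step 2.
4. Build the hierarchy from $Q$ by Lemma 1.

**Theorem 1.** *For every connected graph $G$, steps 1–3 stop in polynomial time with a network $Q$ such that*

$$(\operatorname{osc}u)^2\le Q(u)\lesssim\log^6N\cdot V(u)\qquad\text{for all }u:\mathcal S\to\mathbb R.$$

**Proof.** We first show that every $U:\mathcal S\to\mathbb R^d$ satisfies

$$\sum_j(\operatorname{osc}U_j)^2\lesssim\log^2N\cdot V(U).\tag{9}$$

By the definition of $V$, any $k\ge2$ states include a pair with $|U(x)-U(y)|^2\le V(U)/(k-1)$. Extracting pairs successively gives $\lceil k/4\rceil$ disjoint pairs whose squared distances sum to at most $2V(U)$. Start with all states, discard one member of each such pair, and repeat. After $O(\log N)$ rounds one state remains. The pairs form a tree on $\mathcal S$ of depth $O(\log N)$ and total squared length $O(V(U)\log N)$. Cauchy–Schwarz along tree paths, in each coordinate, gives (9).

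By Lemma 4 and (4), every $M$ is at most $N^{O(1)}$ times the initial network. Hence $\eta M\le Q/p$ throughout if $c$ is large enough. Since $(1+t)^{-1}\le1-t/2$ on $[0,1]$, step 3 decreases $R_{xy}$ by at least $\eta M(u_{xy})/2$. This amount is at most $R_{xy}/(2p)$. Using $(1-t)^p\le1-pt/2$ for $0\le t\le1/(2p)$, the new potential satisfies

$$\Psi'\le\Psi-\tfrac14p\eta\,M(U).$$

Now $\operatorname{osc}u_{xy}\ge R_{xy}$. Lemma 4, (9) and the power mean inequality therefore give

$$M(U)\gtrsim\frac{\sum R_{xy}^{p+1}}{\log^2N}\ge\frac{\Psi^{1+1/p}}{4\log^2N}.$$

As $(1-t)^{-1/p}\ge1+t/p$, each step increases $\Psi^{-1/p}$ by $\gtrsim\eta/\log^2N$. The loop thus stops after $O(\log^2N/\eta)$ steps, with all resistances at most 1. The initial network is at most $V$, and each step adds $O(\eta\log^4N)\,V$. □

## 5. Multigrid Temporal Difference Learning

We fix the hierarchy of Table 1, and let $P$ be any irreducible chain with transition graph $G$.

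### 5.1 Conditioning of the mean iteration

Let $\langle u,w\rangle=u^TDw$, with norm $|\cdot|_q$. The operator $W=\gamma P$ is a contraction in this norm. Define

$$E_k(u)=\tfrac1k\langle u,(I-W^k)u\rangle,\qquad[u]^2=\sup_{k\ge1}E_k(u).$$

Each $E_k$ is a nonnegative quadratic form, and $E_1(u)=u^TAu$. The idea of controlling a nonsymmetric operator by symmetric forms at all scales comes from work on directed Laplacians (Cohen et al., 2018; Ahmadinejad et al., 2020).

**Lemma 5.** *For all $u$, $\ V(u)+\|u\|_\infty^2\lesssim\tau\log N\log^2H\cdot[u]^2$.*

**Proof.** Draw $\lceil(\tau/H)\ln(2m)\rceil$ independent stationary episodes of $H$ steps. With probability at least $1/2$ they traverse every edge, and we work on this event. For an episode $s_0,\dots,s_H$, put

$$\Xi=u(s_0)^2+\log H\sum_{[i,j]}(u(s_j)-u(s_i))^2,$$

where the sum is over the dyadic intervals in $[0,H]$ of length at least 1.

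View the episode as a curve in $G$. Every time interval splits into $O(\log H)$ dyadic intervals and at most two fractions of a step. By Cauchy–Schwarz, the squared increments of $u$ over any nonoverlapping time intervals sum to $O(\Xi)$. This is the usual Rademacher–Menshov argument. In particular $\|u\|_\infty^2\lesssim\sum\Xi$, where the sum is over episodes.

Given $h$, cut each curve whenever the oscillation since the previous cut reaches $h$. A curve that is cut at least once, or has $|u(s_0)|>h$, yields $O(\Xi/h^2)$ pieces. On the remaining curves $|u|\le2h$.

Since $G$ is connected, each component of the union of these remaining curves either is all of $G$ or meets a piece already counted. In the latter case, attach it to that piece. On every enlarged piece $|u|\le3h$. Hence $n_u(6h)-1\lesssim\sum\Xi/h^2$, and so $V(u)\lesssim\sum\Xi$.

It remains to take expectations. We have $\mathbb Eu(s_0)^2=|u|_q^2\le HE_1(u)$. Also

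$$kE_k(u)=\gamma^k\langle u,(I-P^k)u\rangle+(1-\gamma^k)|u|_q^2\ge\tfrac12\langle u,(I-P^k)u\rangle,$$

so $\mathbb E(u(s_k)-u(s_0))^2\le4k[u]^2$. Thus $\mathbb E\,\Xi\lesssim H\log^2H\,[u]^2$. The left side of the lemma is deterministic, and the result follows. □

Lemma 1, Theorem 1 and Lemma 5 together give, for an absolute constant $C\ge1$,

$$\|u\|^2\le\Theta\,[u]^2\quad\text{for all }u,\qquad\Theta=C\tau\log^{10}N\log^2H.\tag{10}$$

**Lemma 6.** *If $\|u\|^2\le\Theta[u]^2$ for all $u$, then $\|u\|\le3\Theta\|\Lambda Au\|$ for all $u$. If $P$ is also reversible, then $\|u\|^2\le\Theta\,u^TAu$.*

**Proof.** In the reversible case, $1-x^k\le k(1-x)$ on $[-1,1]$ gives $[u]^2=u^TAu$. This proves the second claim.

For the first, let $\bar W_k=\frac1k\sum_{i<k}W^i$. We show that $[\bar W_ku]\le3[u]$. Normalize $[u]=1$, and put $w=\bar W_ku$. In the identity

$$2jE_j(f)=|f-W^jf|_q^2+\big(|f|_q^2-|W^jf|_q^2\big),\tag{11}$$

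both terms are nonnegative quadratic forms. For $f=u$, each is at most $2j$.

If $j\ge k$, then $|w-u|_q^2\le2k$ implies $E_j(w-u)\le4$. Hence $E_j(w)\le9$.

If $j<k$, then $(I-W^j)w=\frac jk\bar W_j(I-W^k)u$, so the first term of (11) at $f=w$ is at most $2j$. Put $b_i=|W^iu|_q^2$, which is nonincreasing in $i$. By convexity, the second term is at most

$$\frac1k\sum_{i<k}(b_i-b_{i+j})=\frac1k\sum_{i<j}(b_i-b_{i+k})\le\frac jk(b_0-b_{2k})\le4j .$$

Hence $E_j(w)\le3$, and the bound on $[w]$ follows.

The adjoint $W^*$ is a contraction with the same forms $E_j$, so also $[\bar W_k^*u]\le3[u]$. For arbitrary $u$ we obtain

$$E_k(u)=(\bar W_k^*u)^TAu\le\|\bar W_k^*u\|\,\|\Lambda Au\|\le3\sqrt\Theta\,[u]\,\|\Lambda Au\| .$$

Taking the supremum over $k$ gives $[u]\le3\sqrt\Theta\|\Lambda Au\|$. A second use of the hypothesis finishes the proof. □

### 5.2 Convergence rate

We can now prove the main result. Its hierarchy and gain use no transition probabilities and do not depend on the discount factor.

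**Theorem 2.** *Let the hierarchy be computed from a connected graph $G$ by Table 1. For every irreducible chain with transition graph $G$, every $\gamma\in(0,1)$, every gain $\alpha\in(0,1]$ and every $T\ge1$, iteration (3) with independent stationary samples satisfies*

$$\mathbb E\|\bar v_T-v\|^2\le81\,\Theta^2\left(\frac{\|v_0-v\|^2}{\alpha^2T^2}+\frac{\sigma^2}T\right),$$

*where $\Theta=C\tau\log^{10}N\log^2H$. If the chain is reversible, the last iterate also satisfies*

$$\mathbb E\|v_T-v\|^2\le(1-\alpha/\Theta)^T\|v_0-v\|^2+\tfrac12\alpha\Theta\sigma^2 .$$

**Proof.** Let $e_t=v_t-v$ and $a_t=\mathbb E\,e_t^TAe_t\ge0$. Given the past, $\mathbf 1_{s_t}d_t$ has mean $-Ae_t$. For a fixed vector $e$,

$$\mathbb E(e(s_t)-\gamma e(s'_t))^2=(1+\gamma^2)|e|_q^2-2\gamma\langle e,Pe\rangle\le2e^TAe .$$

Thus $\mathbb Ed_t^2\le4a_t+2\sigma^2$. Since $\|\Lambda\mathbf 1_s\|^2=1/4$, we get $\mathbb E\|\Lambda\mathbf 1_{s_t}d_t\|^2\le a_t+\sigma^2/2$. Expanding the square in (3) gives

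$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-\alpha a_t+\tfrac12\alpha^2\sigma^2.\tag{12}$$

For reversible chains, Lemma 6 gives $a_t\ge\mathbb E\|e_t\|^2/\Theta$, and the second claim follows.

For the first claim we use the averaging identity of Polyak and Juditsky (1992):

$$\alpha T\Lambda A(\bar v_T-v)=e_0-e_T+\zeta_T,\qquad\zeta_T=\alpha\sum_{t<T}\Lambda(\mathbf 1_{s_t}d_t+Ae_t).$$

Let $B=\|e_0\|^2+\alpha^2T\sigma^2$. Summing (12) yields

$$\mathbb E\|e_T\|^2+\alpha\sum_{t<T}a_t\le\|e_0\|^2+\tfrac12\alpha^2T\sigma^2 .$$

As $\zeta_T$ is a martingale, $\mathbb E\|\zeta_T\|^2\le\alpha^2\sum_{t<T}(a_t+\sigma^2/2)\le B$. The right side of the averaging identity thus has mean square at most $9B$. Lemma 6 gives $\mathbb E\|\bar v_T-v\|^2\le81\Theta^2B/(\alpha T)^2$. □

With $\alpha=1$, a run of $\lceil18\Theta\rceil$ samples halves the root mean square error, apart from the noise term. When $\sigma=0$, restarting from the average after each such run reduces the root mean square sup-norm error by a factor $\varepsilon$ within $O(\Theta\log(N/\varepsilon))$ samples. Only the restart schedule needs an upper bound on $\Theta$.

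## 6. An Example Showing Tightness

The time $\tau$ is governed by the rarest edge. It can be large even when every state is reached quickly, so one might hope to replace it by the horizon plus the hitting time of the states. The following example rules this out for every fixed symmetric positive definite matrix in (3). It therefore covers all fixed interpolators and constant level gains in SimMGTD(0).

**Theorem 3.** *Let $G$ be the $n\times n$ grid, with $n\ge5$ odd and $N=n^2$. For every symmetric positive definite matrix $\Lambda$ there is a reversible chain with transition graph $G$, zero rewards and $\gamma=1-N^{-2}$ such that:*

*(i) $\tau$ has order $N^3$, while all hitting times are $O(N^2)$.*

*(ii) For every constant gain $\alpha>0$ in (3), either $\mathbb E|v_t|^2\to\infty$ for some $v_0$, or there is $v_0\ne0$ such that $\mathbb Ev_t=c_tv_0$ with $c_t\ge1/2$ for all $t\le N^3/7680$.*

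*(iii) A hierarchy computed from the transition probabilities satisfies both bounds of Theorem 2 with $\Theta\lesssim N^2\log^3N$.*

**Proof.** Number the rows and columns from 1. Let $\mathcal A$ consist of the first column and the rows $i\equiv1\pmod4$ without their last vertices. Let $\mathcal B$ consist of the last column and the rows $i\equiv3\pmod4$ without their first vertices. These are disjoint connected combs.

Each remaining vertex $x_1,\dots,x_k$ has one vertical neighbor in each comb, and $k=(n-1)(n-2)/2\ge N/5$. Let $y_i$ be the vertical neighbor of $x_i$ in $\mathcal A$, and put $f_i=\mathbf 1_{x_i}-\mathbf 1_{y_i}$. Order the indices so that $\Delta=f_1^T\Lambda f_1$ is the largest of the numbers $f_i^T\Lambda f_i$.

Averaging over random signs gives a vector $b=\sum_{i\ge2}\pm f_i$ with $b^T\Lambda b\le k\Delta$. Replacing $b$ by $-b$ if necessary, at least $k/4$ signs are positive. Let $Y$ consist of $\mathcal B$ and the $x_i$ with positive signs. Both $Y$ and its complement are connected, and $x_1,y_1\notin Y$. Since $b^T\mathbf 1_Y\ge k/4$, Cauchy–Schwarz gives

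$$\mathbf 1_Y^T\Lambda^{-1}\mathbf 1_Y\ge\frac k{16\Delta}.\tag{13}$$

Define the chain by symmetric weights $w(x,y)=q(x)P_{xy}$ of total mass 1, as follows.

- Each ordered pair of neighbors separated by $Y$ has weight $N^{-3}$.
- Each of the four ordered pairs in $\{x_1,y_1\}^2$ has weight $1/8$.
- The other ordered pairs of neighbors share the remaining mass equally. Each receives at least $1/(16N)$.

Let $\mathcal E$ be the network with these weights. Then $u^TAu=\gamma\mathcal E(u)+N^{-2}|u|_q^2$.

*(i)* At least $k$ edges cross the cut. Between states on opposite sides, spread a unit flow evenly over $k$ of them, and route it along spanning trees of the two sides. Between states on the same side, use that side's tree. Every effective resistance is therefore at most

$$R=N^3/k+16N^2\le21N^2 .$$

The total weight is 1, so commute times equal resistances (Levin & Peres, 2017). Starting at $y$, the mean time to the next transition $x\to y$ is $1/w(x,y)$, by the return time formula for the chain of consecutive pairs. Thus $\mathbb ET_e\le R+N^3$, and (2) gives $\tau\lesssim N^3$. For a cut edge, $\Pr(T_e\le H)\le2HN^{-3}$, so $\tau\ge N^3/2$.

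*(ii)* One of $z\in\{x_1,y_1\}$ has $|f_1^T\Lambda\mathbf 1_z|\ge\Delta/2$. The samples $z\to x_1$ and $z\to y_1$ each have probability $1/8$. They produce values of $f_1^Tv_{t+1}$ that differ by $\alpha\gamma(f_1^T\Lambda\mathbf 1_z)(f_1^Tv_t)$. Hence

$$\mathbb E(f_1^Tv_{t+1})^2\ge(\alpha\gamma\Delta/8)^2\,\mathbb E(f_1^Tv_t)^2 .$$

If $\alpha\Delta>16$, the iteration diverges in mean square from $v_0=f_1$.

Suppose instead that $\alpha\Delta\le16$. We have $\mathbf 1_Y^TA\mathbf 1_Y\le3N^{-2}$. By (13) and the Rayleigh principle, the least eigenvalue $\mu$ of $\Lambda A$ satisfies

$$0<\alpha\mu\le\frac{48\alpha\Delta}{kN^2}\le\frac{3840}{N^3}<1 .$$

Take $v_0$ to be a corresponding eigenvector. Then $\mathbb Ev_t=(1-\alpha\mu)^tv_0$, which proves (ii).

*(iii)* The network $R\mathcal E$ has unit diameter, and $\|u\|_\infty^2\le2|u|_q^2+2R\mathcal E(u)$. Lemma 1 therefore yields a hierarchy with $\|u\|^2\lesssim N^2\log^3N\cdot u^TAu$. This implies the hypothesis of Lemma 6, which is all that the proof of Theorem 2 requires of the hierarchy. □

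In the second alternative of (ii), any average of the iterates up to time $N^3/7680$ also retains half the initial error in the mean. Averaging therefore does not avoid the lower bound.

## 7. Concluding Remarks

With independent samples, the transition graph is enough to bring the convergence time of Multigrid TD(0) down to the edge observation time, up to logarithms. One setup serves every policy that induces an irreducible chain on that graph. In the worst case, no fixed hierarchy with constant gains does better.

Several questions remain. We have not proved the rate for samples taken along a single trajectory, or for eligibility traces with $\lambda>0$. The setup has a high polynomial cost, and its aggregates need not be connected in $G$. The powers of the logarithms have not been optimized. Finally, the lower bound concerns symmetric preconditioners, and leaves open whether restrictors other than the transposed interpolators can do better.
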